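# Bayes Consistency and Limiting Error of Learning Vector Quantization on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning Vector Quantization (LVQ) gives an observation the label of the nearest of $k$ Voronoi vectors. The vectors are trained by attraction to observations of their own pattern and repulsion from the others. Baras and LaVigna proposed relabeling them by majority vote after every step and argued that the error then approaches the Bayes error. Their error analysis, however, covers only vectors that are not moved.

In this paper we prove their claim for the trained classifier, uniformly over all training times, when the observations are scalar and the weighted pattern densities are smooth and cross transversally at finitely many points. We also determine the long-run error of Kohonen's algorithm. It exceeds the Bayes error by an amount of order $k^{-3/2}$, which is worse than an untrained grid, unless the vectors are divided among the decision regions by a cube-root rule. Under that rule the excess is $O(k^{-3})$.

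## 1 Introduction

A nonparametric classifier is expected to approach the optimal error as its size and its training set grow. For a classifier based on a partition, this follows once the cells are small and each holds many observations. In LVQ (Kohonen [1986]) the partition is produced by a learning algorithm, so one must show that learning does not open large cells where the decision changes. The updates include repulsion, and the distortion need not decrease under them, even on average.

Baras & LaVigna [1990] showed that LVQ is a stochastic approximation algorithm and obtained convergence to a stable equilibrium, provided one exists and the iterates keep returning to a compact part of its basin. They introduced the majority vote and argued that the resulting error tends to the Bayes error. For that step they assumed small cells and switched the learning off. They also asked how many vectors each pattern should receive. We treat both questions for scalar observations and make the following contributions:

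- We prove that the majority vote algorithm is Bayes consistent from any initial vectors that become dense. No stopping rule is needed, and the vectors need not converge (Theorems 1 and 2).
- We find the long-run density of the vectors, the decision thresholds and the error of Kohonen's algorithm, with the leading constant (Theorem 3).
- We determine the best allocation of vectors to decision regions, and show that training with other proportions is polynomially worse than using an untrained grid (Corollary 1).

Consistency is known for prototypes that globally minimize the empirical distortion (Lugosi & Nobel [1996]) or are drawn from the data (Györfi & Weiss [2021]). Neither result allows LVQ updates. Biehl, Ghosh & Hammer [2007] analyze the updates for two vectors in a high-dimensional Gaussian model. For unsupervised scalar quantization, the cube-root law is due to Panter & Dite [1951], convergence of the algorithm is treated by Benaïm, Fort & Pagès [1998], and its many-vector limit by Caglioti, Golse & Iacobelli [2015]. Kohonen et al. [1996] report that long training can reduce the accuracy of LVQ and recommend equal spacing on the two sides of a class border. Our results give precise versions of both observations.

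The main tools are comparison arguments. The invariant of Section 4 is related to the counting of sign changes in cooperative tridiagonal systems (Smillie [1984]). LVQ is not cooperative at a decision boundary, and the main task is to carry the comparison across it. The envelope argument of Section 5 is of the small-gain type used by Angeli & Sontag [2003].

## 2 Description of the Algorithm

Observations lie in $[0,1]$; Section 4.3 treats other intervals. The patterns have densities $p_1,p_2$ and priors $\pi_1,\pi_2$, and are coded $-1$ and $+1$. Let
$$q=\pi_2p_2-\pi_1p_1,\qquad \nu(A)=\int_Aq\,dx,\qquad \lambda(A)=\int_A|q|^{1/3}dx,$$
with $q=0$ outside $[0,1]$. We assume that $q\in C^4[0,1]$, that $q(0)q(1)\neq0$, and that the zeros $z_1<\dots<z_m$ of $q$ in $[0,1]$ are simple, with $m\ge1$. Put $z_0=0$ and $z_{m+1}=1$. The *Bayes intervals* are $I_j=(z_j,z_{j+1})$, and $L_j=\lambda(I_j)$.

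The Voronoi vectors are $\Theta=(\theta_1\le\dots\le\theta_k)$, with labels $s_i=\pm1$. We set $\theta_i=-\infty$ for $i\le0$ and $\theta_i=+\infty$ for $i>k$. The cell $V_i$ is the half-open interval between the midpoints on either side of $\theta_i$. The *mesh* of $\Theta$ is the largest $\lambda$-measure of an open interval containing no vector. It is at most a constant times the largest ordinary gap in $[0,1]$.

At step $n$ a labeled observation $(Y_n,d_n)$ is drawn. If $Y_n\in V_i$, then $\theta_i$ is replaced by
$$\theta_i+\alpha_n\,s_i\,d_n\,(Y_n-\theta_i),\tag{1}$$
and the vectors are sorted again. The gains $\alpha_n$ are deterministic and positive.

The draws are made uniformly, with replacement, from $N$ independent past observations. The initial vectors may depend on these observations. We write $\hat\nu(A)$ for $1/N$ times the sum of the labels of the past observations in $A$. The case $N=\infty$ means fresh independent draws and $\hat\nu=\nu$.

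In *Kohonen's algorithm* each vector keeps its label. In the *modified algorithm* of Baras and LaVigna, $s_i=\operatorname{sgn}\hat\nu(V_i)$ at every step, with ties broken arbitrarily. The error probability $R(\Theta)$ and the Bayes error $R^*$ satisfy
$$R(\Theta)-R^*=\tfrac12\sum_i\Big(\int_{V_i}|q|\,dx-s_i\nu(V_i)\Big).\tag{2}$$

For $N=\infty$ the mean displacement of $\theta_i$ before sorting is $\alpha_nh_i(\Theta)$, where
$$h_i(\Theta)=s_i\big[F(\theta_i,\theta_{i+1})-F(\theta_i,\theta_{i-1})\big],\qquad F(\theta,\theta')=\int_\theta^{(\theta+\theta')/2}(x-\theta)q(x)\,dx .\tag{3}$$
When the gap between $\theta$ and $\theta'$ lies in one closed Bayes interval, we call $|F(\theta,\theta')|$ its *pull* on $\theta$. The pull increases strictly with the length of the gap.

Let $\theta\in I_j$, and let $s$ be the sign of $q$ there. If $\theta'\le\theta$, and either $j=0$ or $\theta'\ge z_{j-1}$, then
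$$sF(\theta,\theta')\le\int_{z_j}^{\theta}(\theta-x)|q(x)|\,dx .\tag{4}$$
For small $t=\theta-z_j$, the right side is less than the pull of the gap $[\theta,\theta+4t]$. This is because $|q|$ is increasing or nearly constant just to the right of $z_j$.

Every statement about left ends has a mirror image for right ends. Constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $q$ unless stated otherwise.

## 3 The Forces on the Voronoi Vectors

In this section we attach to each gap a number, its pressure, which is almost constant along a chain of gaps whose pulls balance.

### 3.1 A Coordinate at a Decision Point

For a zero $z$ of $q$, define
$$\xi(x)=\operatorname{sgn}(x-z)\Big|\tfrac43\int_z^x|q|^{1/3}\Big|^{3/4},\qquad P(u,r)=\tfrac12ur^2+\tfrac13r^3 .$$
We call $|\xi(x)|$ the *coordinate distance* from $z$ to $x$. By changing the sign of $q$ if necessary, suppose $q'(z)>0$.

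**Lemma 1** *On a compact subinterval of $[0,1]$ containing no other zero, $\xi$ is a $C^3$ diffeomorphism, and $\xi'(z)=|q'(z)|^{1/4}$. If $\xi(\theta)=u$ and $\xi(\theta')=u+2r$, with $u,r$ of either sign, then*
$$F(\theta,\theta')=\xi'(\theta)\,P(u,r)+O(r^4).\tag{5}$$

**Proof:** Write $q(x)=(x-z)w(x)$, where $w$ is positive and $C^3$. Then
$$\xi(x)=(x-z)\Big(\tfrac43\int_0^1t^{1/3}w(z+t(x-z))^{1/3}dt\Big)^{3/4},\qquad q=\xi\,(\xi')^3,$$
which gives the first assertion. Let $g=\xi^{-1}$, with derivatives evaluated at $u$. Then
$$\ell:=\tfrac12(\theta'-\theta)=g'r+g''r^2+O(|r|^3),\qquad q(\theta)=\frac u{(g')^3},\qquad q'(\theta)=\frac{1-3ug''/g'}{(g')^4}.$$
Substitute these in $F=\frac12q(\theta)\ell^2+\frac13q'(\theta)\ell^3+O(\ell^4)$. The terms in $g''r^3$ cancel, leaving (5). ∎

For a vector at coordinate $x>0$ whose left neighbor is at $-y$, the value of $P$ in (5) is
$$\Lambda(x,y)=P\big(x,-\tfrac{x+y}2\big)=\tfrac1{24}(x+y)^2(2x-y).\tag{6}$$
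This is strictly increasing in $y$ on $[-x,x]$. Also $\Lambda(x,x)=x^3/6$, and $\Lambda(x,y)\ge\Lambda(x,0)=x^3/12$ for $0\le y\le\sqrt3\,x$.

### 3.2 The Pressure of a Gap

For $0\le l\le u/2$, let $T(u,l)$ be the solution $r\ge0$ of $P(u,r)=P(u,-l)$. When $q$ is linear, this is the outer half-gap that balances the inner half-gap $l$. Since $r^2(3u+2r)=l^2(3u-2l)$,
$$l/\sqrt2\le T(u,l)\le l,\qquad T(u,l)=l\Big(1-\frac{2l}{3u}+O(l^2/u^2)\Big).\tag{7}$$
Implicit differentiation shows that $T$ is nondecreasing in both variables.

Given $u_0\ge0$ and $r_0>0$, define
$$u_{n+1}=u_n+2r_n,\qquad r_{n+1}=T(u_{n+1},r_n),\qquad \Pi(u_0,r_0)=\lim_{n\to\infty}2r_n(u_n+r_n)^{1/3},\tag{8}$$
and set $\Pi(u_0,0)=0$.

**Lemma 2** *The limit exists. The function $\Pi$ is nondecreasing in both variables and homogeneous of degree $4/3$. Moreover*
$$\Pi(u-2l,l)=\Pi(u,T(u,l)),\qquad \Pi(u,r)=2r(u+r)^{1/3}\exp O\Big(\frac r{u+r}\Big).\tag{9}$$

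**Proof:** By (7), the logarithm of $2r_n(u_n+r_n)^{1/3}$ changes by $O(r_n^2/u_{n+1}^2)$ at step $n$. Since $r_n\le r_0$ and $u_{n+1}-u_n=2r_n$,
$$\sum_{n\ge0}\frac{r_n^2}{u_{n+1}^2}\le\frac{r_0^2}{u_1^2}+\frac{r_0}2\int_{u_1}^\infty\frac{du}{u^2}\le\frac{r_0}{u_1}.$$
This gives the limit and the estimate. The other properties are inherited from the recursion. ∎

By monotonicity and homogeneity, changing the arguments of $\Pi$ by factors in $[e^{-t},e^t]$ changes $\log\Pi$ by at most $4t/3$.

Now let $e$ be a short gap in a closed Bayes interval. Use the coordinate of the zero nearest its midpoint, reflected if necessary, to write $e$ as $[u,u+2r]$ with $u\ge0$. Its *pressure* is $\Pi(e)=\Pi(u,r)$. Let $D(x)$ be the distance from $x$ to $\{z_1,\dots,z_m\}$, and let $D(e)=\max_eD$. By (9),
$$\Pi(e)=\lambda(e)\exp O\big(|e|/D(e)\big),\qquad \Pi(e)\asymp\lambda(e)\asymp|e|\,D(e)^{1/3}.\tag{10}$$

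**Lemma 3** *Let $e_1,e_2,\dots$ be consecutive gaps in a closed Bayes interval, listed in either direction. Suppose that at each common endpoint the pull of $e_i$ is at least that of $e_{i+1}$. If $\lambda(e_1)\le\omega$ and $\omega$ is small enough, then all the gaps are short, and*
$$\Pi(e_{i'})\le\exp(C\omega^{3/4})\,\Pi(e_i)\quad(i<i'),\qquad\sum_i|\Pi(e_i)-\lambda(e_i)|\le C\omega^{3/4}.$$

**Proof:** A gap of length zero can be followed only by such gaps, so we may ignore them. Consider a common endpoint with coordinate $u$, inner half-gap $l\le u/2$ and outer half-gap $r$. If $l$ is small, (5) and (7) show that the outer half-gap which exactly balances $l$ is $T(u,l)\exp O(l^2/u)$.

If the inner gap is short and pulls at least as hard, then $r$ is at most this value. If the outer gap is short and pulls at least as hard, then $l\le2r$, since by (7) an inner half-gap $2r$ would already pull harder. In that case $r$ is at least the balancing value. In both cases, by (9), $\log\Pi$ increases by at most $Cl^2/u$ from one gap to the next. The change of coordinate in the middle of the interval occurs at most once and costs $O(|e|)$, by (10).

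As long as the pressures are $O(\omega)$, (10) gives $|e|/D(e)\le C\min\{1,\omega D(e)^{-4/3}\}$. Hence
$$\sum_i\frac{|e_i|^2}{D(e_i)}\le C\int_0^1\min\{1,\omega D(x)^{-4/3}\}\,dx\le C\omega^{3/4}.$$
This bounds the total increase of $\log\Pi$, so by induction the pressures remain $O(\omega)$. The same sum bounds $\sum|\Pi(e_i)-\lambda(e_i)|$. ∎

## 4 The Modified LVQ Algorithm

Let $\Gamma$ be the supremum of $\sum_i|\hat\nu(A_i)-\nu(A_i)|$ over partitions of the line into at most $k$ intervals. For a class of VC dimension $V$, the expected maximal deviation of the empirical measure is at most $C\sqrt{V/N}$ (Devroye & Lugosi [2001, Chapters 3–4]). Applying this to unions of $k$ intervals, for each pattern, gives $E\Gamma\le C\sqrt{k/N}$. We now state the two consistency theorems.

**Theorem 1** *There is a constant $C$, and for every $\delta>0$ a constant $K=K(q,\delta)$, such that the modified algorithm satisfies*
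$$P\Big\{\operatorname{mesh}(\Theta_0)\le\delta\ \text{ and }\ \sup_{n\ge0}R(\Theta_n)-R^*>C\delta^{3/2}+\Gamma\Big\}\le K\Big(\sum_n\alpha_n^2+N^{-1/2}\Big)$$
*for all $k$, all $N\le\infty$ and all gains.*

**Theorem 2** *Fix any gains with $\sum\alpha_n^2<\infty$. Let $N\to\infty$ with $k_N/N\to0$, and suppose that the initial mesh tends to zero in probability. Then the modified algorithm satisfies*
$$\sup_{n\ge0}R(\Theta_n)\longrightarrow R^*\quad\text{in probability.}$$

When $k_N\to\infty$, the mesh condition holds for a uniform grid and for vectors chosen at random from the past observations. The proofs rest on a set of configurations which the algorithm is unlikely ever to leave.

### 4.1 Barriers

The function $r\mapsto\Pi(1,r)$ is continuous, nondecreasing and unbounded. We can therefore fix $\rho>1/2$ such that the value $\Pi(1,\rho)$ is taken only at $\rho$. Put $\kappa=1+2\rho>2$. Let $a>0$ be small; below, $o(1)$ refers to $a\to0$.

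In each closed Bayes interval take $J=\lfloor L_j/\Pi(a,\rho a)\rfloor$. Fix $c_0$ at coordinate distance $a$ from the left end if that end is a zero, and at $0$ otherwise. Fix $c_J$ in the same way at the right end. Minimize
$$\mathcal E(c)=\int_{c_0}^{c_J}\min_p(x-c_p)^2\,|q(x)|\,dx$$
over $c_0\le c_1\le\dots\le c_J$.

A minimizer has distinct points, since a repeated point could be moved to a new location to reduce $\mathcal E$. Its pulls therefore balance. Some gap has $\lambda$-measure at most $L_j/J$. Lemma 3, applied from that gap in both directions, shows that every gap has measure $O(1/J)$. Applied again from each gap, it shows that every pressure is $(1+o(1))L_j/J$. By the choice of $\rho$, the end gap at a zero is $[a,(\kappa+o(1))a]$ in coordinate distance.

For small $\tau>0$, let $c^-$ minimize $\mathcal E(c)+\tau\sum c_p$ and let $c^+$ minimize $\mathcal E(c)-\tau\sum c_p$. These are ordered by the lattice argument of Topkis [1978]. Indeed, the contribution of a gap $[x,y]$ to $\mathcal E$ has mixed derivative $-\frac12(y-x)|q(\frac{x+y}2)|\le0$, so
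$$\mathcal E(c^-\wedge c^+)+\mathcal E(c^-\vee c^+)\le\mathcal E(c^-)+\mathcal E(c^+).$$
Comparing $c^-$ with $c^-\wedge c^+$ and $c^+$ with $c^-\vee c^+$ then gives $2\tau\sum(c^-_p-c^+_p)_+\le0$.

As $\tau\to0$, both chains approach the set of minimizers of $\mathcal E$. We may thus fix $\tau$ so that:

(a) $c^-_p\le c^+_p$ for all $p$, and every gap of either chain has $\lambda$-measure $\asymp a^{4/3}$.

(b) At each zero, the nearest two points of either chain, on either side, are at coordinate distances $a$ and $(\kappa+o(1))a$.

(c) For $0<p<J$, the right pull strictly exceeds the left pull at $c^-_p$, and the reverse holds at $c^+_p$.

Call a sequence $(\theta_i)$ *$\varepsilon$-dense* if, for every Bayes interval, there are no $0\le p<p'\le J$ and no integer $i$ with
$$\theta_i<c^-_p-\varepsilon\qquad\text{and}\qquad\theta_{i+p'-p}>c^+_{p'}+\varepsilon .\tag{11}$$
For a sorted sequence this says that $[c^-_p-\varepsilon,c^+_{p'}+\varepsilon]$ contains at least $p'-p$ vectors. In particular, for $\varepsilon\ll a$, each zero has a vector on each side within coordinate distance $(\kappa+o(1))a$.

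**Lemma 4** *For each small $a$ the following holds for all small enough $\varepsilon>0$. Let $\Theta$ be sorted and $2\varepsilon$-dense, and let $s$ be the sign of $q$ on $I_j$. Suppose that, for some $p<J$,*
$$|\theta_i-c^-_p|\le2\varepsilon,\qquad\theta_{i+1}\ge c^-_{p+1}-2\varepsilon,\qquad\theta_{i-1}\ge c^-_{p-1}-2\varepsilon\ \text{ if }p>0 .$$
*Then*
$$s\,\nu(V_i)\ge\varepsilon,\qquad s\int_{V_i}(x-\theta_i)q(x)\,dx\ge\varepsilon .\tag{12}$$
*The mirror statement holds at $c^+_p$ for $p>0$.*

**Proof:** It suffices to bound both quantities below by a positive number depending on $a$, less $O(\varepsilon)$.

We first claim that the part of $V_i$ to the right of $\theta_i$ has $s\nu$-measure bounded below in this way, and that
$$sF(\theta_i,\theta_{i+1})\ge|F(c^-_p,c^-_{p+1})|-O(\varepsilon).\tag{13}$$
This is clear if $\theta_{i+1}\le z_{j+1}$ or $j=m$. Otherwise $\theta_i$ is the last vector before the zero $z_{j+1}$, and density forces $p=J-1$. The coordinate distances of $\theta_i$ and $\theta_{i+1}$ from that zero are then $x=(\kappa+o(1))a$ and $y\le(\kappa+o(1))a$. By (6), $\Lambda(x,y)\ge\Lambda(x,0)\ge\Lambda(x,-a)+ca^3$, so (13) follows from (5). The right part of the cell has mass at least $ca^2$ before the zero and $o(a^2)$ beyond it. This proves the claim.

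If $p>0$, the left part of the cell lies in $I_j$ and its pull is at most $|F(c^-_p,c^-_{p-1})|+O(\varepsilon)$. Then (12) follows from (c). If $p=0$ and $j=0$, the left part contributes $O(\varepsilon)$.

Finally let $p=0$ and $j>0$. By density, $\theta_{i-1}$ has coordinate at least $-(\kappa+o(1))a$. So the cell reaches at least $(\kappa+1+o(1))a/2$ to the right of the zero and at most $(\kappa-1+o(1))a/2$ to its left. This gives the first inequality. By (4), (5) and (13), the second quantity is at least
$$\xi'(z_j)\,a^3\big(P(1,\rho)-\tfrac16+o(1)\big).$$
This is positive because $P(1,\frac12)=\frac16$ and $\rho>\frac12$. ∎

The first inequality in (12) is where the vote enters. A vector about to violate the density condition receives the correct label, whatever the other vectors are doing.

### 4.2 Consistency for All Training Times

**Proof of Theorem 1:**

We may suppose $\delta$ is small. Take $a=C_1\delta^{3/4}$, with $C_1$ so large that every gap of $c^-$ has $\lambda$-measure greater than $\delta$. Every such gap then contains an initial vector in its interior, so $\Theta_0$ is $0$-dense. Take $\varepsilon$ from Lemma 4.

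Outside an event of probability $KN^{-1/2}$, we have $|\hat\nu(A)-\nu(A)|<\varepsilon/4$ for all intervals $A$. Condition on such a sample and on $\Theta_0$. For any signed measure $\mu$ on $[0,1]$,
$$\int_A(x-\theta)\,d\mu=\int_0^1\mu(A\cap[t,1])\,dt-\theta\mu(A).$$
Hence both quantities in (12) remain positive when $\hat\nu$ replaces $\nu$.

Let $\theta_i'$ be the value of $\theta_i$ after a step and before sorting. Let $M_i(n)$ be the sum, over the first $n$ steps, of $\theta_i'-\theta_i$ minus its conditional mean. We stop this martingale if $\Theta_n$ ceases to be $2\varepsilon$-dense. Until then each step moves one vector by at most $2\alpha_n$. By Doob's inequality,
$$P\Big\{\sup_n\max_i|M_i(n)|>\eta\Big\}\le4\eta^{-2}\sum\alpha_n^2 .$$
Take $\eta=\varepsilon$ and work outside this event. We may assume $6\alpha_n\le\eta$ for all $n$, since otherwise the asserted probability bound exceeds one for large $K$.

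Put $\tilde\theta_i=\theta_i-M_i$. Each $\tilde\theta_i$ changes by at most $\eta$ in one step. We show by induction that $(\tilde\theta_i)$ remains $\varepsilon$-dense. It then follows that $\Theta_n$ remains $2\varepsilon$-dense.

Fix a Bayes interval and indices $p<p'$, $i$ and $i'=i+p'-p$. For $t\in\{-1,0,1\}$, and whenever the chain index lies in $\{0,\dots,J\}$, put
$$A_t=c^-_{p+t}-\tilde\theta_{i+t},\qquad B_t=\tilde\theta_{i'+t}-c^+_{p'+t}.$$
We must show that $A_0$ and $B_0$ do not both exceed $\varepsilon$ after the step. This is clear unless both are positive before it, which we now assume.

Suppose $A_t>\varepsilon$ and $B_{t'}>\varepsilon$ for some $t,t'$. Density forces $p+t\ge p'+t'$, and equality contradicts $c^-\le c^+$. Thus $t=1$, $t'=-1$ and $p'=p+1$. But then $\tilde\theta_i>c^+_p$, contradicting $A_0>0$. Therefore either all the $A_t$ or all the $B_t$ are at most $\varepsilon$.

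In the first case Lemma 4 applies to $\theta_i$. The vote gives it the label $s$, and its conditional mean displacement is positive. Sorting cannot lower the $i$th entry, because all later vectors remain to its right. Hence $\tilde\theta_i$ does not decrease, and $A_0$ stays at most $\varepsilon$. The second case is the mirror image. This completes the induction.

It remains to bound the error of a $2\varepsilon$-dense configuration. By (2) and the definition of the vote,
$$R(\Theta)-R^*\le\Gamma+\sum_i\min\Big\{\int_{V_i}q_+,\int_{V_i}q_-\Big\}.$$
Only cells containing a zero contribute to the sum. By density, each contains a single zero and extends at most $Ca$ on at least one side of it. The sum is therefore at most $Ca^2=C'\delta^{3/2}$. ∎

**Proof of Theorem 2:**

Given $\delta$, choose $n_0$ with $K\sum_{n\ge n_0}\alpha_n^2<\delta$. The first $n_0$ steps move at most $n_0$ vectors, and so multiply the mesh by at most $n_0+1$. With probability tending to one, $\Theta_0,\dots,\Theta_{n_0}$ all have mesh at most $\delta$, and hence excess error at most $C\delta^{3/2}+\Gamma$. Apply Theorem 1 from time $n_0$. Since $E\Gamma\to0$ and $\delta$ is arbitrary, the result follows. ∎

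### 4.3 Unbounded Observations

*Theorem 2 also holds on any open interval, bounded or not, provided $E|Y|^3<\infty$ and $q$ is $C^4$ there with a finite, nonempty set of zeros, all simple.* This includes the two Gaussian patterns used as an example by Baras and LaVigna, as well as densities that vanish at the ends of their support. The measure $\lambda$ is finite by Hölder's inequality. Two changes to the proof are needed.

First, in the two outer intervals leave the outermost point of the chain free, and extend the integral $\mathcal E$ over the tail. Consider $I_m$. The omitted piece between $z_m$ and $c_0$ has distortion $O(a^4)=O(J^{-3})$, while the optimal distortion is asymptotic to a positive multiple of $J^{-2}$. The minimizers are therefore asymptotically optimal quantizers for $|q|1_{I_m}$. Under our moment condition, the empirical measures of such quantizers converge to $\lambda/L_m$ on $I_m$ (Graf & Luschgy [2000, Theorems 6.2 and 7.5]).

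Lemma 3, used on a compact subinterval next to $z_m$, then gives pressure $(1+o(1))L_m/J$ there, and hence (b). Define $c^\pm$ by minimizing over a compact neighborhood of the set of minimizers. At $c^+_J$ the left pull exceeds the pull of the whole tail, so Lemma 4 holds there too. We lose the estimate of gap sizes in (a), but for fixed $a$ every configuration of small enough mesh is still $0$-dense. That is all Theorem 2 requires.

Second, a step now has size at most $\alpha_n(|Y_n|+C)$. The sample second moment is bounded with probability tending to one. Doob's and Chebyshev's inequalities then show that the martingale and all individual steps are suitably small, outside an event of probability $K\sum\alpha_n^2$. The empirical masses and first moments of intervals converge uniformly by the Glivenko–Cantelli theorem. The induction is unchanged.

## 5 Decision Error

We return to the assumptions of Section 2 and find the long-run error when the number of vectors in each Bayes interval is prescribed. The answer involves a function that does not depend on the pattern densities.

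For $x>0$ and $0<y<2x$, let $r>0$ solve $P(x,r)=\Lambda(x,y)$, and put $S(x,y)=\Pi(x,r)$. For $y\ge2x$ put $S(x,y)=0$. Thus $S(x,y)$ is the pressure needed to hold a vector at $x$ when its neighbor across the zero is at $-y$. The function $S$ is continuous, homogeneous of degree $4/3$, and locally Lipschitz where it is positive.

**Lemma 5** *If $t\ge1$ and $y/t\le y'\le ty$, then*
$$S(tx,y')\ge t^{8/9}S(x,y).\tag{14}$$
*For $\sigma,\sigma'>0$ there is a unique pair $x,y>0$ with $S(x,y)=\sigma'$ and $S(y,x)=\sigma$. The function $\Psi(\sigma,\sigma')=(x-y)/2$ is continuous, homogeneous of degree $3/4$, and zero when $\sigma=\sigma'$. Otherwise*
$$c\le\frac{\Psi(\sigma,\sigma')}{(\sigma')^{3/4}-\sigma^{3/4}}\le C,\tag{15}$$
*with absolute positive constants.*

**Proof:** For (14) we may assume $y<2x$. With $w=y/x$ and $v=r/x$, the equation for $r$ reads
$$12v^2+8v^3=(1+w)^2(2-w).$$
The derivative of the logarithm of the left side with respect to $\log v$ is at least $2$. That of the right side with respect to $\log w$ is
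$$\frac{3w(1-w)}{2+w(1-w)}\le\frac13 .$$
Hence $d\log v/d\log w\le1/6$. Passing from $(x,y)$ to $(tx,y')$ divides $w$ by a factor in $[1,t^2]$, and so multiplies $r$ by at least $t^{2/3}$. Lemma 2 now gives (14).

For $|b|<\frac12\log2$, let $Q(b)=\log S(e^b,e^{-b})-\log S(e^{-b},e^b)$. This function is odd and locally Lipschitz, and it tends to $\pm\infty$ at the ends. By (14) it increases at rate at least $16/9$. Thus $Q(b)=\log(\sigma'/\sigma)$ determines $x/y=e^{2b}$, and homogeneity determines the scale.

For $\sigma'>\sigma$ we get $b\asymp\min\{1,\log(\sigma'/\sigma)\}$ and $x\asymp(\sigma')^{3/4}$. Since $\Psi\asymp xb$, (15) follows. The case $\sigma'<\sigma$ is symmetric. ∎

Call a configuration *correctly labeled* if each vector lies in some $I_j$ and carries the sign of $q$ there. Let $k_j$ be the number of vectors in $I_j$, and put $\sigma_j=L_j/k_j$.

**Theorem 3** *There is $\delta_0=\delta_0(q)>0$ with the following property. Fix $M\ge1$. Let $\Theta_0$ be correctly labeled, with mesh at most $\delta_0$, with all $k_j\ge k/M$, and with $k\ge k_0(q,M)$. Run Kohonen's algorithm with $N=\infty$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. With probability at least $1-K(q,\Theta_0)\sum\alpha_n^2$, every limit point $\Theta$ of $\Theta_n$ is correctly labeled, has the same $k_j$, and satisfies:*

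*(i) The $l$th vector $\theta$ in $I_j$ has $\lambda([z_j,\theta])=l\sigma_j+O(k^{-3/4})$.*

*(ii) The decision threshold near $z_j$ is*
$$z_j+|q'(z_j)|^{-1/4}\,\Psi(\sigma_{j-1},\sigma_j)+O(k^{-3/2}).$$

*(iii) The error is given by*
$$\big(R(\Theta)-R^*\big)^{1/2}=\Big(\frac12\sum_{j=1}^m|q'(z_j)|^{1/2}\,\Psi(\sigma_{j-1},\sigma_j)^2\Big)^{1/2}+O(k^{-3/2}).\tag{16}$$

*On the same event, for all large $n$, the label of every cell with $\nu(V_i)\ne0$ agrees with the majority vote. The implied constants depend only on $q$ and $M$.*

**Proof of Theorem 3:**

*Step 1: the vectors stay in their intervals.* Fix a small $a$, and take $\delta_0$ so that $\Theta_0$ is $0$-dense. Choose $\tau_0>0$ so small that $6^k\tau_0\ll a$ and that, initially, the $l$th vector of each $I_j$ is at least $z_j+6^l\tau_0$. Require the mirror inequalities as well.

Repeat the induction of Theorem 1 with $\eta\le\min\{\varepsilon,\tau_0/100\}$, adding these inequalities for $\tilde\theta$ to the induction hypothesis. They keep the configuration correctly labeled, so the density argument goes through without a vote.

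One of the new inequalities can fail at the next step only if it now holds with slack less than $\eta$. In that case the vector lies at a distance $t\ll a$ from $z_j$. By density it is not the last vector in $I_j$, and the next one is at distance at least $5t$ from $z_j$. By (4) its mean displacement is positive, and sorting cannot lower it. So the inequality persists.

From now on we work on the resulting event. The martingale $M(n)$ is bounded in $L^2$, so we may also assume that it converges.

*Step 2: envelopes.* Let $\overline\theta_i=\limsup_n\theta_i(n)$ and $\underline\theta_i=\liminf_n\theta_i(n)$. We claim that if $\overline\theta_{i-1}<\overline\theta_i$, then some limit point $\Theta$ has $\theta_i=\overline\theta_i$ and $h_i(\Theta)\ge0$.

Otherwise, by compactness and continuity, there is $\gamma>0$ such that for large $n$ we have $\theta_{i-1}(n)<\overline\theta_i-2\gamma$, and $h_i(\Theta_n)\le-\gamma$ whenever $\theta_i(n)>\overline\theta_i-\gamma$. Above that level sorting cannot raise $\theta_i$. Since $\sum\alpha_n=\infty$ and $M(n)$ converges, $\theta_i(n)$ keeps returning to or below $\overline\theta_i-\gamma$, and eventually cannot climb from there to $\overline\theta_i-\gamma/2$. This contradicts the definition of $\overline\theta_i$.

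By monotonicity of the pull, for a vector that is neither first nor last in its interval,
$$|F(\overline\theta_i,\overline\theta_{i+1})|\ge|F(\overline\theta_i,\overline\theta_{i-1})|,\qquad|F(\underline\theta_i,\underline\theta_{i+1})|\le|F(\underline\theta_i,\underline\theta_{i-1})|.\tag{17}$$
The first inequality is trivial when $\overline\theta_{i-1}=\overline\theta_i$, and the second is its mirror image. For the first vector of an interval of sign $s$, we obtain in the same way
$$|F(\overline\theta_i,\overline\theta_{i+1})|\ge sF(\overline\theta_i,\theta'),\qquad|F(\underline\theta_i,\underline\theta_{i+1})|\le\big(sF(\underline\theta_i,\theta'')\big)_+\tag{18}$$
for some $\theta',\theta''\in[\underline\theta_{i-1},\overline\theta_{i-1}]$. The mirror inequalities hold for the last vector.

*Step 3: the pressure in each interval.* Let $\omega$ be the largest $\lambda$-distance from an end of a Bayes interval to the nearest vector of that interval, taken over both envelopes. By density $\omega\le Ca^{4/3}$, which is small.

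By (18) and (4), the first gap of the lower envelope in each interval has measure $O(\omega)$. By (17) and Lemma 3, all its gaps have pressure $O(\omega)$, and these pressures are nonincreasing from left to right up to a factor $\exp(C\omega^{3/4})$. By symmetry, the pressures of the upper envelope are $O(\omega)$ and nondecreasing up to the same factor.

Suppose, by symmetry, that $\omega$ is attained at the left end of $I_j$. It is then attained by the upper envelope. If that end is a zero, the coordinate distances $x,y$ of $\overline\theta_i,\theta'$ satisfy $y\le x$, so $\Lambda(x,y)\ge x^3/12$. If the end is $0$, then $sF(\overline\theta_1,-\infty)\ge c\,\overline\theta_1^{\,2}$. In either case (18) shows that the first gap of the upper envelope has measure at least $c\omega$. The same is then true of all its $k_j-1$ gaps. Therefore $\omega=O(1/k)$.

Write $\zeta=k^{-3/4}$. By Lemma 3, the pressures of either envelope in any $I_j$ sum to $L_j+O(\zeta)$, and they are monotone up to a factor $1+O(\zeta)$. The first gaps $\overline e,\underline e$ of the two envelopes therefore satisfy
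$$\Pi(\overline e)\le(1+C\zeta)\sigma_j,\qquad\Pi(\underline e)\ge(1-C\zeta)\sigma_j.\tag{19}$$
Likewise, the first $l$ pressures sum to at most $l\sigma_j+C\zeta$ for the upper envelope, and to at least $l\sigma_j-C\zeta$ for the lower one. Every limit point lies between the envelopes, so (i) follows.

*Step 4: the decision threshold.* Fix a zero $z_j$. Let $[\underline x,\overline x]$ and $[\underline y,\overline y]$ be the limiting ranges of coordinate distance of the nearest vectors to its right and left. These distances are positive and $O(\zeta)$. So are the adjacent half-gaps, unless they vanish. The remainder in (5) is thus $O(\zeta^4)$.

For $x,r=O(\zeta)$, (9) shows that $\Pi(x,r)\ge\sigma_j/2$ implies $r\ge c\zeta$, and hence $P(x,r)\ge c\zeta^3$. In that range, changing $P(x,r)$ by $O(\zeta^4)$ at fixed $x$ changes $\Pi(x,r)$ by a factor $1+O(\zeta)$. So (18) and (19) give $y',y''\in[\underline y,\overline y]$ with
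$$S(\overline x,y')\le(1+C\zeta)\sigma_j,\qquad S(\underline x,y'')\ge(1-C\zeta)\sigma_j.\tag{20}$$
The same holds with $x$ and $y$ exchanged and $\sigma_{j-1}$ in place of $\sigma_j$.

Let $S(x^*,y^*)=\sigma_j$ and $S(y^*,x^*)=\sigma_{j-1}$. Let $t\ge1$ be the smallest number such that
$$[\underline x,\overline x]\subset[x^*/t,tx^*],\qquad[\underline y,\overline y]\subset[y^*/t,ty^*].$$
If $\overline x=tx^*$, then (14) and (20) give $t^{8/9}\sigma_j\le S(\overline x,y')\le(1+C\zeta)\sigma_j$. If $\underline x=x^*/t$, they give $\sigma_j\ge t^{8/9}S(\underline x,y'')\ge t^{8/9}(1-C\zeta)\sigma_j$. The two remaining cases are symmetric. Hence $t=1+O(\zeta)$.

At every limit point, the two vectors therefore have coordinates $x^*+O(\zeta^2)$ and $-y^*+O(\zeta^2)$. Taking their midpoint and using $\xi'(z_j)=|q'(z_j)|^{1/4}$ proves (ii). A threshold displaced by $d$ adds $\frac12|q'(z_j)|d^2(1+O(|d|))$ to the error, which proves (iii).

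Finally, $y^*<2x^*$. So the cell of the right vector reaches at most $x^*/2+O(\zeta^2)$ to the wrong side of the zero and at least $x^*-O(\zeta^2)$ to the correct side, where $x^*\asymp\zeta$. Its label wins the vote. The same holds for the left vector, and cells not adjacent to a threshold contain no zero. ∎

The last assertion of the theorem shows that a majority vote introduced late in training changes nothing. In particular, it does not remove the displacement in (ii).

## 6 Initialization

### 6.1 The Number of Vectors

Let $L=\sum_jL_j$, and measure the imbalance of an allocation by
$$\beta=\max_j\Big|\frac{k_j}k-\frac{L_j}L\Big| .$$

**Corollary 1** *On the event in Theorem 3, every limit point satisfies*
$$R(\Theta)-R^*+k^{-3}\asymp\beta^2k^{-3/2}+k^{-3},$$
*with constants depending on $q$ and $M$. The excess error is therefore $O(k^{-3})$ if and only if*
$$k_j=k\,\frac{\int_{I_j}|\pi_2p_2-\pi_1p_1|^{1/3}dx}{\int_0^1|\pi_2p_2-\pi_1p_1|^{1/3}dx}+O(k^{1/4})\qquad\text{for all }j.\tag{21}$$

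**Proof:** The fractions $k_j/k$ are bounded below and sum to one. Hence $\max_j|\sigma_j^{3/4}-\sigma_{j-1}^{3/4}|\asymp\beta k^{-3/4}$. Now apply (15) and (16). ∎

Kohonen related the number of vectors per pattern to the priors, and Baras and LaVigna suggested the variances. On the line, the allocation should be made for each Bayes interval separately, according to (21).

### 6.2 The Initial Locations

An untrained uniform grid with correct labels has excess error $O(k^{-2})$. Its allocation is proportional to the lengths of the Bayes intervals. Unless those lengths are proportional to the $L_j$, training by Kohonen's algorithm with sufficiently small gains raises the excess to order $k^{-3/2}$ with high probability. This happens with an unlimited supply of fresh observations, so it is not caused by fitting a finite sample.

For example, let $Y$ be uniform on $[0,1]$, and let pattern 2 have posterior probability $(2x+1)/3$. Then $q(x)=(4x-1)/3$. The priors divide the vectors in the ratio $1:2$, and a uniform grid divides them in the ratio $1:3$. Both lead to an excess of order $k^{-3/2}$. Rule (21) gives the ratio $1:3^{4/3}$ and an excess of $O(k^{-3})$.

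## 7 Discussion

For regular scalar problems, we showed that the majority vote algorithm of Baras and LaVigna is Bayes consistent however long it is trained. We also showed that Kohonen's algorithm distributes its vectors within each decision region with density proportional to $|q|^{1/3}$. This confirms the idea that LVQ quantizes the absolute difference of the weighted densities. The algorithm does not, however, equalize the pressure between regions. A difference of pressure displaces the decision threshold, and this displacement determines the error.

Several questions remain open. Our comparison arguments use the ordering of the line and do not extend to higher dimensions. The exact law (16) is proved for fixed labels and fresh observations. When the vote is taken at every step from the start, vectors may pass between regions; Theorem 1 bounds the error in that case, but we have not determined the final allocation.
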